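# THE STATISTICAL PRICE OF BARGAINING WITH ABSENT PLAYERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bargaining and gradient-projection methods for continual learning choose task weights from the same replay buffers that they use to certify retention. We determine how far this can distort a buffer. Assume independent examples, buffer indices chosen independently of the data, and $G$-Lipschitz losses. We prove one bound that covers every choice of nonnegative example weights, with or without a bounded curvature preconditioner: a buffer of $m$ examples misreports forgetting by $\tilde O(G^2H/\sqrt m)$, plus a step-size term for nonsmooth losses. The horizon $H$ sums the step sizes, weighted by how much later updates expand distances when their weights are held fixed. The bound involves neither the dimension nor the sensitivity of the weighting rule. For smooth, strongly convex losses with Lipschitz curvature proxies and a sufficient curvature floor, it gives the robust Nash bargain a long-term retention guarantee with no assumed error radii. Conversely, on convex piecewise affine tasks, both the bargain (with suitable parameters) and small-step Gradient Episodic Memory attain the rate up to logarithms, along paths of polylogarithmic length. Fixed task weights have expected error $O(G^2H/m)$ in that setting, so bargaining squares the worst-case buffer requirement. With $O(m\log m)$ tasks, expected forgetting can be constant while no buffer loss rises by more than $1/m$.

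## 1 Introduction

A continual learner protects past tasks by consulting a few stored examples of each. Anonymous (2027) model this as a Nash bargain between a live task and absent tasks, each with a forgetting budget. Their damage certificate is conditional on radii that bound the errors of the buffers' derivatives. They point out that these errors are endogenous, because the bargain decides where the buffers are evaluated. They postulate a growth law for the errors and leave valid radii and long-term retention open.

The underlying question applies to every method that reweights gradients. For how long can a buffer be trusted once it steers training? Two standard tools fall short.

- **Uniform convergence depends on the dimension.** Even for convex Lipschitz losses on the unit ball, it can require as many examples as parameters (Feldman, 2016).
- **Stability depends on the rule.** A stability proof must track how the weights react when one example changes. Bargaining weights are inverse surpluses, and small surpluses can make that reaction very large.

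We bypass both obstacles by compressing the trajectory after its weights have been chosen. Any reweighted trajectory can be approximated within $O(GH/\sqrt k)$ from $O(k)$ examples, and chaining these approximations bounds the proxy error (Theorem 1). Under strong convexity and smoothness, this gives valid gradient radii and long-term retention (Theorem 2). We then show that bargaining can use up the whole bound (Theorem 3).

Table 1 gives the resulting rates for convex losses. The controlling quantity is the total weight applied to gradients, including gradients that cancel one another. It can be far larger than the distance travelled.

| Weights | Error in reported forgetting | Source |
|---|---|---|
| Task weights fixed in advance | $O(G^2T/m)$ in expectation | known, by stability |
| Arbitrary, chosen after seeing all data | $\tilde O(G^2T/\sqrt m)$ with high probability | Theorem 1 |
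| Nash bargain or Gradient Episodic Memory, worst case | $\tilde\Omega(G^2T/\sqrt m)$ in expectation | Theorem 3 |

Table 1: Convex $G$-Lipschitz losses, small gradient steps of total size $T$, and a buffer of $m$ examples.

## 2 Related Work

**Bargaining and gradient reweighting.** MGDA (Sener & Koltun, 2018), Gradient Episodic Memory (GEM; Lopez-Paz & Ranzato, 2017) and Nash-MTL (Navon et al., 2022) move along nonnegative, data-dependent combinations of gradients. Anonymous (2027) add curvature and budgets. Chen et al. (2023) study the generalization of a stochastic variant of MGDA. Their stability bounds deteriorate as the weights adapt faster, which suggests a trade-off between generalization and conflict avoidance. Theorem 1 shows that under strong convexity the rate $\tilde O(m^{-1/2})$ survives arbitrary adaptation. Gong et al. (2026) bound the expected generalization gap of replay, and their trajectory bound requires injected Gaussian noise.

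**Dimension-free generalization.** Hardt et al. (2016) and Bassily et al. (2020) treat data-independent schedules by stability. The closest precursor of Theorem 1 is Park et al. (2022), who cover the possible iterates of contractive SGD by listing its most recent examples. That cover grows as the step size shrinks. Ours allows arbitrary weights and preconditioning and does not require contraction. Its ingredients are Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone & Warmuth, 1986), chaining (Dudley, 1967) and sampled Neumann series (Agarwal et al., 2017).

**Overfitting in convex problems.** Amir et al. (2021) and Schliserman et al. (2024) show that gradient descent can overfit convex losses, and the latter encode the sample in the iterate. With fixed weights and small steps, stability limits the expected gap to $O(G^2T/m)$. Theorem 3 exceeds that limit. It combines a loss of the type used by Feldman (2016), the majority attack of adaptive data analysis (Blum & Hardt, 2015), and the codes of Spielman (1996). The new ingredient is that retention constraints make the learner carry out the attack itself.

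## 3 Reweighted Training with Absent Players

### 3.1 A Two-Player Motivating Example

Let two absent tasks have losses $y$ and $-y$, where $y$ is one coordinate of the model. With fixed weights they exert a constant force, and other tasks can still move $y$. A rule that lets neither loss rise holds $y$ in place by raising whichever weight is needed.

The held value may record sampling noise from a third task's buffer, and later updates can amplify that record without erasing it. The forces that hold $y$ cancel, so they add nothing to the path length. They do add to the sum of the weights.

### 3.2 Examples, Buffers, and Proxy Errors

Let $\Theta\subseteq\mathbb R^p$ be closed and convex, with projection $\Pi$, and fix $\theta_0\in\Theta$. An example $z$ includes its task identity. It has a loss $f(\theta;z)$, a gradient or chosen subgradient $g(\theta;z)$, and a curvature matrix $K(\theta;z)$. First-order methods have $K=0$. All maps are measurable, and $c,C$ denote positive absolute constants.

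**Assumption 1 (Data and scale).**

1. Training uses a pool of at most $N$ independent examples $Z_j$, where $N\ge2$. Their laws may differ. An exactly known loss counts as one deterministic example.
2. The buffer of a task with law $P$ is a fixed set $\mathcal B$ of $m$ indices, with $Z_j\sim P$ for $j\in\mathcal B$.
3. On $\Theta$, each loss is $G$-Lipschitz, $\|g\|\le G$, and $0\preceq K\preceq\kappa I$.

Reservoir sampling is covered by conditioning on its indices. Buffered examples may also have been used while their task was live.

Let $\varphi(\theta;z)$ take values in a Euclidean space and be $\Gamma$-Lipschitz in $\theta$. Its *proxy error* is

$$\operatorname{err}(\theta)=\mathbb E_{Z\sim P}\,\varphi(\theta;Z)-\frac1m\sum_{j\in\mathcal B}\varphi(\theta;Z_j).$$

For $\varphi=f$, the difference $\operatorname{err}(\theta_t)-\operatorname{err}(\theta_s)$ is true forgetting minus reported forgetting. For $\varphi=g$, it is the change in the buffer's gradient error.

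### 3.3 Reweighted Trajectories and Their Horizon

**Definition 1 (Reweighted trajectory).** At step $s$, choose a size $\eta_s\ge0$ and a probability vector $w_s$ on the pool. Let $\bar g_s$ and $\bar K_s$ be the $w_s$-averages of $g(\cdot;Z_j)$ and $K(\cdot;Z_j)$. Set

$$\theta_{s+1}=\Pi\,\Phi_s(\theta_s),\qquad \Phi_s(\xi)=\xi-\eta_s\big(I+\eta_s\bar K_s(\xi)\big)^{-1}\bar g_s(\xi).$$

The sizes and weights may depend on the entire pool in any way. The total step size is $T=\sum_s\eta_s$.

**Definition 2 (Horizon).** Let $q_s\in[1/N,N]$ and $e_s\ge0$ satisfy

$$\|\Phi_s(\xi)-\Phi_s(\theta_s)\|^2\le q_s^2\|\xi-\theta_s\|^2+e_s^2\qquad(\xi\in\Theta).\tag{1}$$

The horizon $H_t$ and defect $W_t$ start at zero and obey

$$H_{s+1}=q_sH_s+\eta_s,\qquad W_{s+1}^2=q_s^2W_s^2+e_s^2.$$

The same weights are used at both points in (1), so the rule that selected them plays no role.

**Proposition 1 (Expansion of one step).** *Suppose every $f(\cdot;z)-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in\mathbb R$. Inequality (1) holds in each of the following cases.*

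1. *$K=0$ and $\eta|\mu|\le1/4$, with $q=\sqrt{1-2\mu\eta}$ and $e=2\eta G$.*
2. *The losses are $C^2$ with $\|\nabla^2f\|\le\beta$, $K$ is $\rho$-Lipschitz, and $\eta\le1/(2\beta)$, with $q=1-\mu\eta+\eta^2(\kappa\beta+\rho G)$ and $e=0$.*
3. *$\mu\ge0$ and $K=\nabla^2f$ is $\rho$-Lipschitz, with $q=(1+\mu\eta)^{-1}+\rho G\eta^2(1+\mu\eta)^{-2}$ and $e=0$.*

If $q_s\le1-\mu'\eta_s$ throughout, induction gives

$$H_t\le\begin{cases}1/\mu'&\text{if }\mu'>0,\\ T&\text{if }\mu'=0,\\ (e^{|\mu'|T}-1)/|\mu'|&\text{if }\mu'<0.\end{cases}$$

For gradient steps on nonsmooth convex losses, $W_t\le2G\sqrt{T\max_s\eta_s}$, which vanishes with the step size.

### 3.4 The Bargaining Program

The program of Anonymous (2027) maximizes $\sum_i\alpha_i\log\hat s_i(\Delta)$, where

$$\hat s_i(\Delta)=\tau_i-\langle\hat g_i,\Delta\rangle-\tfrac12\Delta^\top\hat H_i\Delta-r_i\|\Delta\|-\tfrac{\zeta_i}2\|\Delta\|^2.\tag{2}$$

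Player $0$ is live and has $\tau_0=0$. We take $\hat g_i$ and $\hat H_i$ to be averages of $g$ and $K$ over the same examples of task $i$, and we take all floors $\zeta_i>0$. No update is made if the program is infeasible.

Let $\lambda_i\propto\alpha_i/\hat s_i(\Delta)$ sum to one. As in the proof of their Proposition 4, stationarity gives

$$\Big(\eta^{-1}I+\sum_i\lambda_i\hat H_i\Big)\Delta=-\sum_i\lambda_i\hat g_i,\qquad \eta^{-1}=\sum_i\lambda_i\Big(\zeta_i+\frac{r_i}{\|\Delta\|}\Big).\tag{3}$$

A run that stays in $\Theta$ is therefore a reweighted trajectory with $\eta_s\le1/\min_i\zeta_i$.

## 4 Proxy Error under Arbitrary Weights

**Theorem 1 (Uniform bound).** *Under Assumption 1, fix $H>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every reweighted trajectory with $t\le N$ steps and $H_t\le H$ satisfies*

$$\|\operatorname{err}(\theta_t)-\operatorname{err}(\theta_0)\|\le C\,\Gamma\left(GH\log(2m)\sqrt{\frac{\Lambda}{m}}+W_t\right),$$

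*where $\Lambda=(1+\kappa\max_s\eta_s)\log(N/\delta)$.*

One event covers all weight sequences, including those chosen to overfit. The theorem thus also applies to prioritized replay and to data-dependent stopping. It does not assume convexity, which serves only to bound $H_t$.

For bounded statistics, it suffices to control expansion near the realized path.

**Proposition 2 (Local version).** *In the setting of Theorem 1, suppose $\|\varphi\|\le M$. Require (1) only for $\|\xi-\theta_s\|\le R$, with $q_s\ge1$ and $e_s=0$. With probability at least $1-\delta$, all such trajectories satisfy*

$$\|\operatorname{err}(\theta_t)\|\le C\Big[M+\big(\Gamma\log(2m)+M/R\big)GH\Big]\sqrt{\Lambda/m}.$$

There is also a static version.

**Corollary 1 (The empirical Pareto set).** *Under Assumption 1, let the losses be $\mu$-strongly convex on $\Theta$, with $\mu>0$. With probability at least $1-\delta$, for every probability vector $w$, the minimizer $\theta_w$ of $\sum_jw_jf(\cdot;Z_j)$ over $\Theta$ satisfies*

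$$\|\operatorname{err}(\theta_w)-\operatorname{err}(\theta_0)\|\le C\,\frac{\Gamma G}{\mu}\log(2m)\sqrt{\frac{\log(N/\delta)}m}.$$

By convexity, every Pareto optimum of the buffer losses is such a minimizer. The corollary therefore covers every efficient bargaining solution at once.

## 5 From Proxy Error to Forgetting

Write $L_i$ for the true loss of task $i$ and $m_i$ for its buffer size.

**Theorem 2 (Long-term retention).** *Under Assumption 1, suppose that on $\Theta$ the losses are $C^2$ with $0\prec\mu I\preceq\nabla^2f\preceq\beta I$, and that $K$ is $\rho$-Lipschitz. Let absent players report full-buffer gradients, and let all floors satisfy*

$$\zeta_i\ge\max\{2\beta,\ 2(\kappa\beta+\rho G)/\mu\}.$$

*Put $\epsilon_i=C(G/\mu)\log(2m_i)\sqrt{\log(N/\delta)/m_i}$. With probability at least $1-\delta$, the following holds for every run of (2) that has at most $N$ steps and stays in $\Theta$. If task $i$ is an absent player from step $s$ to step $t$, then*

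$$\|\hat g_i(\theta_t)-\nabla L_i(\theta_t)\|\le\beta\epsilon_i,\qquad L_i(\theta_t)-L_i(\theta_s)\le\sum_{l=s}^{t-1}\tau_i^{(l)}+G\epsilon_i.$$

*Powers, budgets and radii may be chosen adaptively at every step.*

The first inequality supplies a gradient radius that is valid throughout the run and tends to zero as the buffer grows. The second holds even if the program uses $r_i=0$, and its statistical term is paid once for the whole interval. Neither requires a held-out sample or a lower bound on any surplus.

## 6 Bargaining Attains the Bound

Consider gradient steps on convex losses with sizes and task weights fixed in advance. Replacing one buffered example moves the final iterate by at most $2GT/m+W_t$. The stability argument of Hardt et al. (2016) and Bassily et al. (2020) then gives, for $\varphi=f$,

$$|\mathbb E\operatorname{err}(\theta_t)|\le2G^2T/m+GW_t.\tag{4}$$

The next theorem shows that bargaining loses this rate. By GEM we mean the rule that projects the negative live gradient onto the cone $\{v:\langle\hat g_i,v\rangle\le0\text{ for all absent }i\}$.

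**Theorem 3 (Matching lower bound).** *There are absolute constants $c,c_1,C>0$ with the following property. For every $m\ge C$ and odd $k\le m$, there are a live task and $n\le Ck\log m$ absent tasks in dimension at most $Ck\log m$, with convex, piecewise affine, $C$-Lipschitz losses. One absent task, the victim, has a buffer of $m$ independent examples. The others are known exactly.*

*Starting from the origin, run either of these rules until the live loss is minimized:*

- *GEM with any constant learning rate at most $m^{-C}$;*
- *program (2) with $\hat H_i=0$, $r_i=0$, any common floor $\zeta\ge m^C$, live power $\alpha_0\ge m^C$, and $\alpha_i=1$, $\tau_i=c_1/(n\zeta)$ for absent players.*

*The run terminates, and the following statements hold.*

1. *It is a reweighted trajectory with $T\le C\sqrt k\log^2m$ and path length at most $C\log^{3/2}m$.*
2. *No buffer loss ever exceeds an earlier value by more than $1/m$.*
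3. *The victim's true loss rises by at least $c\sqrt{k/m}$ in expectation. Its final proxy error has the same lower bound in expectation.*
4. *Some fixed point of norm at most $C\log^{3/2}m$ minimizes the live loss without raising the loss of any example.*

With inverse-polynomial step sizes, $W_t$ is negligible and $\log N=O(\log m)$. Theorem 1 then bounds the error by $\tilde O(T/\sqrt m)$, while Theorem 3 gives $\Omega(T/(\sqrt m\log^2m))$. Expected error $\epsilon$ thus needs $\tilde\Theta((G^2T/\epsilon)^2)$ examples in the worst case, against $O(G^2T/\epsilon)$ under (4).

For $k\approx m$, forgetting is constant although the path has polylogarithmic length. Hence Theorem 1 would be false with path length or displacement in place of $GH$. At the same total step size, fixed weights have expected error $\tilde O(m^{-1/2})$.

**Remark 1 (Equal powers).** For integer $\alpha_0$, the large live power can be replaced by $\alpha_0-1$ further absent tasks that share the live loss. All powers are then equal, and polynomially many tasks suffice (Appendix C.3).

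## 7 Discussion and Conclusion

For convex Lipschitz tasks and small gradient steps, the worst-case error of a reused buffer is $G^2T/\sqrt m$ up to logarithms. No nonnegative reweighting does worse, and bargaining can do this badly. Under the assumptions of Theorem 2 the horizon is bounded, so buffer certificates transfer to the true losses over long runs.

**Limitations and Future Work.** Negative curvature can make the horizon exponential in $T$, and we do not claim numerically useful certificates for deep networks. Momentum, coordinatewise adaptive steps and data-dependent buffer selection are not covered. Theorem 3 uses constructed, piecewise affine losses and particular bargaining parameters. Whether the Nash rule has a better rate under a fixed smoothness bound remains open.

## A Proofs of the Proxy Error Bounds

### A.1 Proof of Proposition 1

*Case 1.* Expand $\|\Phi(\xi)-\Phi(\theta)\|^2$. Then use $\langle\bar g(\xi)-\bar g(\theta),\xi-\theta\rangle\ge\mu\|\xi-\theta\|^2$ and $\|\bar g(\xi)-\bar g(\theta)\|\le2G$.

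*Case 2.* Write $\Phi=(\mathrm{id}-\eta\bar g)+\eta J\bar g$, where $J=I-(I+\eta\bar K)^{-1}$. The first term is $(1-\mu\eta)$-Lipschitz. We have $\|J\|\le\eta\kappa$, and the resolvent identity shows that $J$ is $\eta\rho$-Lipschitz. The second term is therefore $\eta^2(\kappa\beta+\rho G)$-Lipschitz.

*Case 3.* Put $\Delta=\Phi(\xi)-\xi$, so $\|\Delta\|\le\eta G/(1+\mu\eta)$. Differentiating $(I+\eta\bar K)\Delta=-\eta\bar g$ almost everywhere along a segment gives

$$d\Phi=(I+\eta\bar K)^{-1}\big(d\xi-\eta\,(d\bar K)\Delta\big).$$

Take norms and integrate. □

### A.2 Compressing a Trajectory

A *word* is a nonempty list $\mathbf j=(j_0,\dots,j_r)$ of pool indices. It defines the vector field

$$V_{\mathbf j}(\xi)=-\Big(I-\frac{K(\xi;Z_{j_r})}\kappa\Big)\cdots\Big(I-\frac{K(\xi;Z_{j_1})}\kappa\Big)g(\xi;Z_{j_0}),$$

whose norm is at most $G$. If $\kappa=0$, only one-letter words are used.

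A *program* is a finite sequence of instructions. Each instruction consists of a nonempty list of words and a size $h=2^\iota H$, where $\iota$ is an integer with $|\iota|\le3N^2$. It maps $\xi$ to $\Pi(\xi+h\sum V_{\mathbf j}(\xi))$, with the sum over its words. The *output* is obtained by applying the instructions in order to $\theta_0$. The *length* is the total number of letters.

The output depends only on the examples that the program names. There are at most $N^{CL}$ programs of length at most $L$, since a program is determined by recording for each letter its index, the exponent $\iota$, and whether it starts a word or an instruction.

**Lemma 1 (Compression).** *Fix the pool and a trajectory as in Theorem 1, and put $b=\kappa\max_s\eta_s$. Then $\|\theta_t-\theta_0\|\le GH+W_t$. For each $1\le k\le N$, some program of length at most $6(1+b)k$ has output $\xi$ with*

$$\|\xi-\theta_t\|^2\le3\,(G^2H^2/k+W_t^2).$$

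*Proof.* Applying (1) at $\theta_0$ gives

$$\|\theta_{s+1}-\theta_0\|\le\big(q_s^2\|\theta_s-\theta_0\|^2+e_s^2\big)^{1/2}+G\eta_s.$$

The first claim follows by induction and the triangle inequality in $\mathbb R^2$.

For the second claim, we draw a random program. At step $s$, define a random word whose letters are independent with law $w_s$, with $\Pr(r=l)=(1-\pi)\pi^l$ and $\pi=\eta_s\kappa/(1+\eta_s\kappa)$. Its expected length is at most $1+b$. Since

$$\sum_{l\ge0}(1-\pi)\pi^l(I-\bar K_s/\kappa)^l=(I+\eta_s\bar K_s)^{-1},$$

we have $\Phi_s(\xi)=\xi+\eta_s\mathbb EV_{\mathbf j}(\xi)$. This identity is immediate when $\kappa=0$.

Let $Q_s=\prod_{l=s+1}^{t-1}q_l$, so that $H_t=\sum_sQ_s\eta_s$. Choose $h_s=2^\iota H$ with

$$\frac H{2kQ_s}<h_s\le\frac H{kQ_s}.$$

The exponent is admissible because $N^{-N}\le Q_s\le N^N$. Starting from $\xi_0=\theta_0$, draw at step $s$ a Poisson number of independent words, with mean $\eta_s/h_s$, and apply them with size $h_s$. A step with no words leaves the point unchanged and is omitted from the program. The expected length is at most $(1+b)\sum_s\eta_s/h_s\le2(1+b)k$.

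Given $\xi_s$, the next point before projection has mean $\Phi_s(\xi_s)$ and total variance at most $h_s\eta_sG^2$. Projection is nonexpansive, so

$$\mathbb E\big[\|\xi_{s+1}-\theta_{s+1}\|^2\mid\xi_s\big]\le q_s^2\|\xi_s-\theta_s\|^2+e_s^2+h_s\eta_sG^2.\tag{5}$$

Iterating gives

$$\mathbb E\|\xi_t-\theta_t\|^2\le W_t^2+G^2\sum_sQ_s^2h_s\eta_s\le W_t^2+G^2H^2/k.$$

By Markov's inequality, the length bound and the error bound each fail with probability at most $1/3$. Some realization satisfies both. □

### A.3 Proof of Theorem 1

We use the Hilbert-space Hoeffding inequality (Pinelis, 1994). A sum of at most $m$ independent centered vectors, each of norm at most $B$, has norm exceeding $u$ with probability at most $2e^{-u^2/(2mB^2)}$.

Fix two programs of length at most $L$, with outputs $\xi$ and $\xi'$. Condition on the at most $2L$ examples that they name. Both outputs are now fixed, and $\operatorname{err}(\xi)-\operatorname{err}(\xi')$ is an average of $m$ terms of norm at most $B=2\Gamma\|\xi-\xi'\|$.

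The named examples contribute at most $B\min\{1,2L/m\}\le B\sqrt{2L/m}$. The other terms are independent and centered. Apply the inequality with failure probability $\delta2^{-L}N^{-2CL}$, and take a union bound over all pairs and all $L\ge1$. With probability at least $1-\delta$, all pairs satisfy

$$\|\operatorname{err}(\xi)-\operatorname{err}(\xi')\|\le C\Gamma\|\xi-\xi'\|\sqrt{L\log(N/\delta)/m}.\tag{6}$$

This event makes no reference to a trajectory. Assume that it holds, and fix any trajectory in the theorem.

The function $\operatorname{err}$ is $2\Gamma$-Lipschitz. If $m<\Lambda$, the first claim of Lemma 1 therefore suffices.

Otherwise choose $J$ with $2^J\le m/\Lambda<2^{J+1}$. For $0\le l\le J$, let $\xi^l$ be the output given by Lemma 1 for $k=2^l$. Let $\xi^{-1}=\theta_0$ be the output of the empty program. Consecutive outputs are within $C(GH2^{-l/2}+W_t)$ of each other, so (6) gives

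$$\|\operatorname{err}(\xi^l)-\operatorname{err}(\xi^{l-1})\|\le C\Gamma\big(GH+2^{l/2}W_t\big)\sqrt{\Lambda/m}.$$

The sum over $l$ is at most $C\Gamma\big((J+1)GH\sqrt{\Lambda/m}+W_t\big)$. Finally,

$$\|\operatorname{err}(\theta_t)-\operatorname{err}(\xi^J)\|\le2\Gamma\|\theta_t-\xi^J\|\le C\Gamma\big(GH\sqrt{\Lambda/m}+W_t\big).$$

Adding the two bounds proves the theorem. □

### A.4 Proof of Proposition 2

In Lemma 1, stop the random program when $\|\xi_s-\theta_s\|$ first exceeds $R$. Until then, (5) is valid. The stopped value of

$$\Big(\prod_{l=s}^{t-1}q_l\Big)^2\|\xi_s-\theta_s\|^2$$

thus has expectation at most $G^2H^2/k$. All $q_l\ge1$, so a realization with stopped value at most $3G^2H^2/k$ never exits if $k\ge3(GH/R)^2$. The compression claim of Lemma 1 holds for these $k$.

Let $k_0\ge1$ be the least such power of two. If $k_0>m/\Lambda$, use $\|\operatorname{err}\|\le2M$. Otherwise start the chain at $k_0$. The conditioning argument for (6), applied to single programs, bounds the error at its first point by $CM\sqrt{k_0\Lambda/m}$. The remaining links are unchanged, and $k_0\le1+6(GH/R)^2$. □

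### A.5 Proof of Corollary 1

Strong convexity gives $\langle\bar g(\theta),\theta-\theta_w\rangle\ge\mu\|\theta-\theta_w\|^2$ on $\Theta$. In particular $\|\theta_0-\theta_w\|\le G/\mu$, which settles $m<4$.

For $m\ge4$, take $t=\lceil m\log m\rceil$ steps with weights $w$, $K=0$ and $\eta=1/(\mu m)$. Then

$$\|\theta_{s+1}-\theta_w\|^2\le(1-2/m)\|\theta_s-\theta_w\|^2+\eta^2G^2,$$

so $\|\theta_t-\theta_w\|\le G/(\mu\sqrt m)$. Case 1 of Proposition 1 gives $H_t\le1/\mu$ and $W_t^2\le2G^2/(\mu^2m)$. Apply Theorem 1 with $N^2$ in place of $N$, and use the Lipschitz continuity of $\operatorname{err}$. □

## B Proof of the Retention Bound

By (3) and case 2 of Proposition 1, we may take $q_s=1-\mu\eta_s/2$ and $e_s=0$. Thus $H_t\le2/\mu$ and $W_t=0$ at all times. The floor condition also gives $\kappa\eta_s\le1$.

Apply Theorem 1 to $\varphi=f$ and $\varphi=g$ for each of the at most $N$ tasks. Bound each initial gradient error by the Hilbert-space Hoeffding inequality. Since $\beta\ge\mu$, a union bound gives the stated gradient radius. It also shows that true and buffer loss changes differ by at most $G\epsilon_i$ on every interval.

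Finally, smoothness, $\hat H_i\succeq0$, $\zeta_i\ge\beta$ and $\hat s_i(\Delta)>0$ show that one step raises the buffer loss by at most

$$\langle\hat g_i,\Delta\rangle+\tfrac\beta2\|\Delta\|^2\le\tau_i.$$

Summing over steps proves Theorem 2. □

## C Proof of the Lower Bound

The learner will first record the signs of the victim's buffer mean. It will then amplify them and encode them by an error-correcting code. At the resulting codeword, fresh examples have larger loss than buffered ones. The code separates the possible endpoints enough for a convex Lipschitz loss to distinguish them.

### C.1 A Network That Encodes Signs

We use the following result of Spielman (1996), padding messages if necessary. There is an absolute $\gamma\in(0,1]$ such that $k$ bits can be encoded in $k'\in[k,Ck]$ bits, with distance at least $\gamma k'$, by a circuit of $O(k)$ two-input XOR gates and depth $O(\log 2k)$.

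For $\mathbf c\in\{0,1\}^k$, let $\chi_{\mathbf c}\in\{0,1\}^{2k'}$ be its codeword followed by the complement of that codeword. Then $\|\chi_{\mathbf c}\|^2=k'$, and $\langle\chi_{\mathbf c},\chi_{\mathbf c'}\rangle\le(1-\gamma)k'$ for $\mathbf c'\ne\mathbf c$. Put $a=k^{-1/2}$.

**Lemma 2.** *There is a network with $D=O(\log m)$ layers of $O(k)$ units, the first consisting of $k$ inputs, with the following properties.*

1. *Each later unit $u$ computes $(I_u)_+$, where $I_u$ is affine in the preceding layer. Its coefficients have $\ell_1$-norm at most $4$, and its constant term has magnitude at most $a$.*
2. *Suppose input $u$ lies in $[a/(4m),2a]$ when $\mathbf c_u=1$, and in $[-2a,0]$ when $\mathbf c_u=0$. Then all values have magnitude at most $4a$, and the last layer equals $a\chi_{\mathbf c}$.*

*Proof.* Represent each wire by a sum or difference of at most two units. Applying $y\mapsto(2y)_+-(2y-a)_+$ a total of $\lceil\log_24m\rceil$ times produces $a\mathbf c$. On $\{0,a\}$, XOR is $(y-\tilde y)_++(\tilde y-y)_+$. Evaluate the encoder layer by layer, copying wires as needed. Finish with the units $(y)_+$ and $(a-y)_+$ for each output wire. □

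### C.2 The Tasks

The coordinates are a clock $x$, a slack $x'$, a value $y_u$ for each unit, and a slack $y'_u$ for each non-input unit. Write $y^\ell$ for the values in layer $\ell$, and put $\psi_\ell=200a(\ell-x)$.

The live loss is $(D+1-x)_+$. The $n=O(kD)$ absent players are as follows.

- A *null player* has loss $0$.
- Each unit $u$ in layer $\ell$ has two *holders*, with losses $\max\{y_u,\psi_\ell\}$ and $\max\{-y_u,\psi_\ell\}$.
- Each unit $u$ in layer $\ell\ge2$ has a *gate*, with loss $(A_u)_+$, where $A_u=3I_u(y^{\ell-1})-\psi_\ell-y_u-y'_u$.
- The *victim* has examples $z$ uniform on $\{\pm1\}^k$ and loss

$$f(\theta;z)=x-x'-a\langle z,y^1\rangle+\max\Big\{0,\max_{\mathbf c:\,\langle2\mathbf c-\mathbf 1,z\rangle<0}B_{\mathbf c}\Big\},$$

$$B_{\mathbf c}=\frac{\langle\chi_{\mathbf c},y^D\rangle}{ak'}-1+\frac\gamma2-10(D+1-x).$$

All losses are convex and $C$-Lipschitz. Each example reports the gradient of an affine piece that attains its maximum, with any fixed tie-breaking rule. Let $g_i$ denote the resulting buffer gradient of player $i$. On the $y$-coordinates, $g_i$ has $\ell_1$-norm at most $13$ for a gate and at most $2\sqrt k$ for the victim.

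Let $d$ have component $1$ on $x$, $11$ on $x'$, $200a$ on each $y'_u$, and $0$ elsewhere. Then $\|d\|^2\le CD$, and every affine piece of every absent loss is nonincreasing along $d$. The point $(D+1)d$ proves statement 4.

### C.3 Both Rules Take Approximate Projection Steps

Let $\sigma=m^{-C_0}$. Call a quantity *negligible* if its magnitude is at most $m^{C'}\sigma$, where $C'$ is absolute and independent of $C_0$. We choose $C_0$ so that all negligible quantities below are at most $m^{-2}$, and then choose the constant $C$ of the theorem. Write $\mathbf e_x$ for the clock direction.

A *projection step* is an update $hv$ with $0<h\le\sigma$ such that, for some $w_i\ge0$,

$$v=\mathbf e_x-\sum_iw_ig_i,\qquad\langle g_i,v\rangle\le\sigma,\qquad w_i\langle g_i,v\rangle\ge-\sigma^2.\tag{7}$$

Here and below, $i$ ranges over absent players.

**Progress.** For a projection step, $\langle v,d\rangle\ge1$, so $\|v\|\ge1/\|d\|$. Also $\|v\|^2\le v_x+n\sigma^2$. It follows that

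$$v_x\ge\tfrac12\|v\|^2\ge\frac{\|v\|}{2\|d\|}\ge\frac1{2\|d\|^2},\qquad\|v\|\le2.\tag{8}$$

The clock is therefore increasing. Until it reaches $D+1$, the sum of the $h$'s is $O(D^2)$ and the path length is $O(D^{3/2})$. The run terminates if $h$ is bounded away from zero.

**Net weight.** Consider any vector $V=\lambda_0\mathbf e_x-\sum_i\lambda_ig_i$ with nonnegative coefficients. Call a player *idle* if it is the null player, a gate reporting $0$, or a holder reporting $\psi_\ell$. Let $\lambda_u^\pm$ be the weights of the holders of $u$, counted as zero when idle.

The *net weight* is the sum of $\lambda_0$, the victim's weight, the weights of non-idle gates, and $\sum_u|\lambda_u^+-\lambda_u^-|$. For an absolute $C_1\ge1$,

$$\text{net weight}\le C_1\sqrt n\,\|V\|.\tag{9}$$

Indeed, $\lambda_0\le\langle V,d\rangle$ and $\|d\|^2\le Cn$. The victim's weight equals $V_{x'}$, and a non-idle gate's weight equals $V_{y'_u}$. Reading off the $y$-coordinates gives

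$$\sum_u|\lambda_u^+-\lambda_u^-|\le\sum_u|V_{y_u}|+13\sum_uV_{y'_u}+2\sqrt k\,V_{x'}.$$

Cauchy–Schwarz now gives (9).

**GEM.** The optimality conditions for the projection imply (7), with exact complementary slackness. An idle holder has multiplier zero because $v_x>0$. Set the multipliers of zero gradients to zero, and cancel the common part of each pair $\lambda_u^\pm$. The update is unchanged, and its total weight now equals its net weight. By (9), $T$ is at most $C_1\sqrt n$ times the path length, which is $O(\sqrt kD^2)$.

**The bargain.** Put $\nu=1/(2C_1\sqrt n)$ and $\tau_i=\nu^2/(2\zeta)$. This defines $c_1$. Write $\Delta=V/\zeta$ and $S=(\nu^2-\|V\|^2)/2$. The surpluses are

$$\zeta\hat s_0=V_x-\tfrac12\|V\|^2,\qquad\zeta\hat s_i=S-\langle g_i,V\rangle.$$

The feasible set is bounded and contains a small positive multiple of $\mathbf e_x$, so a maximizer exists. At the maximizer $V_x>0$, and the null player forces $S>0$. By (3), $V=\lambda_0\mathbf e_x-\sum_i\lambda_ig_i$ with total weight one, and

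$$\lambda_i\big(S-\langle g_i,V\rangle\big)=\omega\quad\text{for all absent }i,\qquad\omega=\lambda_0\zeta\hat s_0/\alpha_0\le1/\alpha_0.$$

Since $\|V\|<\nu$, the net weight is at most $1/2$. The remaining weight consists of idle weights and the terms $2\min\{\lambda_u^+,\lambda_u^-\}$. Every idle player has $\langle g_i,V\rangle\le0$, and so does at least one member of each non-idle pair of holders. Such players have weight at most $\omega/S$. Hence $1/2\le n\omega/S$, that is, $S\le2n\omega$.

For $\alpha_0\ge m^C$, it follows that $\|V\|\ge\nu/2$. Since $\|V\|^2\le\lambda_0\|V\|+n\omega$, we also have $\lambda_0\ge\nu/4$. Set $v=V/\lambda_0$, $w_i=\lambda_i/\lambda_0$ and $h=\lambda_0/\zeta$. Then

$$\langle g_i,v\rangle\le8n\omega/\nu\le\sigma,\qquad w_i\langle g_i,v\rangle\ge-16\omega/\nu^2\ge-\sigma^2,$$

which is (7). Each step has $\eta=1/\zeta$ and length at least $\nu/(2\zeta)$. Thus $T=O(D^{3/2}/\nu)=O(\sqrt kD^2)$, and statement 1 holds for both rules.

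For Remark 1, keep $n$ and $\nu$ unchanged and let $\lambda_0$ include the added players. Each of these $\alpha_0$ players has scaled surplus at most $1$, and hence weight at least $\omega$. Again $\omega\le1/\alpha_0$, and the argument is unchanged.

### C.4 Projection Steps Evaluate the Network

Let $\bar z$ be the victim's buffer mean, and put $\mathbf c_u=1\{\bar z_u>0\}$. Let $\varepsilon=C_2D^2\sigma$ for a large absolute $C_2$.

We first analyze an initial segment of the run on which all $|y_u|\le5a$. Step 6 shows that this is the whole run. On such a segment, the definitions and $y'_u\ge0$ give three facts.

- A gate in layer $\ell$ has $A_u<0$ while $x\le\ell-\frac12$.
- All $B_{\mathbf c'}<0$ while $x\le D+\frac12$.
- Once $x>\ell+\frac12$, the holders in layer $\ell$ report $\pm y_u$, so (7) gives $|v_{y_u}|\le\sigma$.

**Step 1: No gate or holder loss rises by more than $\varepsilon$ on any interval.** Such a loss is $\max\{P,Q\}$, where $P$ is affine and $Q\in\{0,\psi_\ell\}$ is nonincreasing along the run. Consider the last step in the interval at which $Q$ is reported. After it, $P$ exceeds the loss at the start of the interval by at most $O(\sigma)$. Every step that reports $P$ raises it by at most $\sigma h$. Summing proves the claim, also when $Q$ is never reported.

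**Step 2: Values are held.** For $u$ in layer $\ell$, let $t_u$ be the first time that $|y_u|\ge\psi_\ell$. This occurs no later than the first time $x\ge\ell$. Before $t_u$, only the gate of $u$ moves $y_u$, or only the victim if $u$ is an input. This force always has the same sign. We take it to be nonnegative; the case of an input with $\bar z_u<0$ is symmetric.

Step 1, applied to $\max\{y_u,\psi_\ell\}$, gives $y_u\le y_u(t_u)+\varepsilon$ after $t_u$.

While $x\le\ell+\frac12$, the only possible downward force comes from that same holder. If $v_{y_u}<0$, its weight satisfies $w\ge|v_{y_u}|$, and (7) gives $v_{y_u}^2\le w|v_{y_u}|\le\sigma^2$. For larger $x$, the third fact applies. Thus $v_{y_u}\ge-\sigma$ throughout, and

$$|y_u(t)-y_u(t_u)|\le\varepsilon\qquad(t\ge t_u).\tag{10}$$

**Step 3: The victim's buffer loss falls only negligibly.** Let $g$ and $w$ be its gradient and weight. If $w>\sigma$, then $\langle g,v\rangle\ge-\sigma$ by (7).

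Suppose $w\le\sigma$, so that $v_{x'}\le\sigma$. Every input then has $|v_{y_u}|\le2\sigma$. For $x>3/2$ this is the third fact. For $x\le3/2$, a larger speed would require a holder with weight above $\sigma$ pushing in the direction of motion, which contradicts the last inequality in (7).

The coordinates $y^D$ enter $g$ only when $x>D+\frac12$, and they then have speed at most $\sigma$. The clock contributes positively to $\langle g,v\rangle$. In both cases, therefore, $\langle g,v\rangle\ge-5\sqrt k\sigma$. By convexity, the buffer loss falls by $O(\sqrt k\varepsilon)$ in total.

**Step 4: The inputs record the signs.** Until $t_u$, an input satisfies $y_u=a\bar z_ux'$ exactly. The slack $x'$ is nondecreasing, so (10) gives

$$-\sqrt k\varepsilon\le a\langle\bar z,y^1\rangle\le x'+\sqrt k\varepsilon.\tag{11}$$

While $x\le3/2$, the victim's buffer loss is the affine function $x-x'-a\langle\bar z,y^1\rangle$. It is negligible by Step 3 and (7). Hence $x/2\le x'\le x$ up to negligible errors.

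It follows that $|y_u|\le2a$ through time $t_u$. At that time $\psi_1\le2a$, so $0.99\le x\le1+2\sigma$ and $x'\in[1/4,2]$. A positive $\bar z_u$ is at least $1/m$. The numbers $y_u(t_u)$ therefore satisfy the input condition of Lemma 2 for $\mathbf c$.

**Step 5: Each gate computes its unit.** Let $u$ lie in layer $\ell\ge2$. Until $t_u$ we have $y_u=y'_u\ge0$, and these coordinates move only in steps that start with $A_u\ge0$. Such steps have $x>\ell-\frac12$, as does time $t_u$. By then the preceding layer is held. By (10), $I_u$ stays within $4\varepsilon$ of its value $I_u^*$ at the held inputs.

Step 1 gives $A_u\le\varepsilon$. At any time up to $t_u$ with $y_u>0$, we also have $A_u\ge-O(\varepsilon)$. Indeed, $A_u\ge-O(\sigma)$ after the last step that moved $y_u$. Since that step, $-\psi_\ell$ has only increased and $I_u$ has changed by $O(\varepsilon)$.

Up to time $t_u$ we have $\psi_\ell\ge y_u-O(\sigma)$, and at $t_u$ we have $\psi_\ell\le y_u$. Substituting into $A_u=3I_u-\psi_\ell-2y_u$ gives

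$$0\le y_u(t)\le(I_u^*)_++O(\varepsilon)\quad(t\le t_u),\qquad y_u(t_u)=(I_u^*)_++O(\varepsilon).$$

**Step 6: Closing the induction.** Compare the held values with the exact network evaluated on the held inputs. From one layer to the next, the error is multiplied by at most $4$ and increased by $O(\varepsilon)$. All errors are thus $O(4^D\varepsilon)$, which is negligible because $D=O(\log m)$.

By Lemma 2 and Steps 2, 4 and 5, every $|y_u|$ on the segment is at most $4a$ plus a negligible amount. A step has length at most $2\sigma$, so the bound $5a$ also holds at the next iterate. By induction, it holds throughout the run. In particular, once $x>D+\frac12$, the last layer equals $a\chi_{\mathbf c}$ up to a negligible error.

### C.5 The Victim's True Loss

For $\mathbf c'\ne\mathbf c$, the code distance gives $B_{\mathbf c'}<0$ throughout the run. Once $x>D+\frac12$, the function $B_{\mathbf c}$ is strictly increasing, since its rate is at least $10v_x-\sqrt k\sigma>0$ by (8). The victim's buffer loss therefore crosses at most one kink, which costs $O(\sigma)$. Every other step raises it by at most $\sigma h$.

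Together with Step 1, this proves statement 2. Together with Step 3, it shows that the victim's buffer loss remains negligible. Its true and buffer losses both start at zero.

At the final iterate, $B_{\mathbf c}=\gamma/2$ up to a negligible error. Put $\tilde{\mathbf c}=2\mathbf c-\mathbf 1$, and let $\hat p$ be the fraction of buffered examples with $\langle\tilde{\mathbf c},z\rangle<0$. A fresh example has this property with probability $1/2$, because $k$ is odd. The final proxy error is consequently

$$\operatorname{err}(\theta)=a\langle\bar z,y^1\rangle+B_{\mathbf c}\big(\tfrac12-\hat p\big)\ge\frac\gamma2\big(\tfrac12-\hat p\big)-m^{-2},\tag{12}$$

where we used (11).

It remains to bound $\mathbb E\hat p$. Fix one buffered example $z$. The products $\tilde{\mathbf c}_uz_u$ are independent across $u$. If $X$ is a sum of $m-1$ independent uniform signs, each product equals $1$ with probability

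$$\tfrac12+\tfrac12\Pr(X\in\{0,1\})\ge\tfrac12+\frac1{4\sqrt m},$$

by the central binomial estimate.

The function $F(\pi)=\Pr(\operatorname{Bin}(k,\pi)>k/2)$ is increasing and has $F(1/2)=1/2$. For $\frac12\le\pi\le\frac12+\frac1{4\sqrt m}$ and $k\le m$,

$$F'(\pi)=k\binom{k-1}{(k-1)/2}\big(\pi(1-\pi)\big)^{(k-1)/2}\ge\frac{\sqrt k}2\Big(1-\frac1{4m}\Big)^{(k-1)/2}\ge\frac{7\sqrt k}{16}.$$

Hence $\frac12-\mathbb E\hat p\ge\frac1{10}\sqrt{k/m}$. Taking expectations in (12) gives $\mathbb E\operatorname{err}(\theta)\ge c\sqrt{k/m}$ for large $m$. The buffer loss is negligible, so the same bound holds for the rise in the true loss. This proves statement 3 and completes the proof of Theorem 3. □
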